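# Envy as a Welfare Weight: A Short Existence Proof in Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vakarova [2026] proves that finitely many agents with continuous concave utilities admit an envy-free and weakly Pareto efficient allocation whenever the feasible set is nonempty, compact, convex, and invariant under permutations of the agents. I give a short proof of this theorem. Each agent's welfare weight is her own envy, and one application of the Knaster–Kuratowski–Mazurkiewicz lemma to mixtures of allocations delivers both properties exactly. The proof needs no regularization, maximum theorem, or sequence of approximate solutions. It works in any real topological vector space, so the original assumptions of metrizability and local convexity can be dropped.

## 1. Introduction

A group that shares scarce resources would like to divide them both efficiently and fairly. A minimal standard of efficiency is that the agents cannot all be made better off at once. A standard test of fairness is that nobody prefers another agent's bundle to her own.

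Vakarova [2026, Theorem 3.1] shows that the two requirements are compatible when utilities are continuous and concave and the feasible set is nonempty, compact, convex, and permutation invariant. Her theorem allows infinite-dimensional consumption and assumes no monotonicity. It therefore covers lotteries over indivisible goods, mixtures of goods and bads, and allocation over an infinite horizon.

Her proof searches for suitable Pareto weights, and much of its work goes into making the welfare optimum a continuous function of those weights. It builds a symmetric, strictly convex regularizer from a theorem of Hervé and invokes Berge's maximum theorem. It then solves each regularized problem with Sperner's lemma and removes the regularization by a further limit.

This paper goes in the opposite direction and reads the weights off the allocation: **an agent's weight is her envy**. These weights are explicit and continuous, so there is no optimizer to control. They vanish at an envy-free allocation and say nothing about its efficiency. I therefore impose efficiency as a separate inequality. The key observation is that a single covering argument handles both inequalities.

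The only outside result used is the finite-dimensional Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. Appendix A recalls its short derivation from Sperner's lemma, so the two proofs rest on the same topological fact.

Section 2 discusses earlier work, Section 3 states the theorem, and Section 4 explains the idea. Sections 5 and 6 contain the complete proof.

## 2. Literature Review

Existence proofs that avoid market equilibrium go back to Varian [1974], Svensson [1983], and Diamantaras [1992]. Two later strands are closest to this paper.

### 2.1 Covering the simplex of weights

Echenique et al. [2021] apply the KKM lemma to the simplex of Pareto weights, using a regularized welfare problem and a limit of approximate solutions. Vakarova [2026] carries this method to the setting considered here. Hers is the only earlier proof I know at this level of generality.

### 2.2 Fixed points in allocations and weights

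Cole and Tao [2021] apply Kakutani's theorem to pairs consisting of a lottery over finitely many allocations and a vector of weights bounded away from zero. Caragiannis et al. [2024] simplify their argument. Both need a ratio of weights beyond which one agent cannot envy another, and they obtain it from finiteness and expected utility.

Becker et al. [2026, Theorem 5] use Kakutani's theorem for random assignment with skew-symmetric bilinear utilities. They raise each agent's weight by her envy above a threshold and project onto a truncated simplex. Echenique et al. [2026, Theorem 5] treat combinatorial assignment with expected utility, using a Kakutani correspondence that gives high weight to very envious types. Both arguments first establish approximate envy-freeness and then take a limit.

All of these models are finite-dimensional. Those with expected utility obtain full Pareto efficiency, which is stronger than the conclusion of the theorem considered here.

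### 2.3 What is borrowed

The idea of favoring envious agents comes from the second strand. Lemma 5.1 below is a version of Varian's [1974] envy-cycle argument, whose weighted form appears in Echenique et al. [2021] and as Vakarova's Lucky Lemma. I prove it by letting agents point at one another, as in Gale's top trading cycles [Shapley and Scarf, 1974]. Applying the KKM lemma to finitely many points of a compact convex set at a time is the method of Fan [1961], familiar in economics from Sonnenschein [1971].

What is new, to my knowledge, is the family of closed sets in Section 6. It removes the weights as a separate unknown, and with them the need to regularize, truncate, or approximate.

## 3. Existence theorem

**Feasible allocations.** The agents are $N=\{1,\dots,n\}$, and bundles lie in a real topological vector space $E$. The feasible set $A\subseteq E^n$ is assumed to be

1. nonempty and compact;
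2. convex;
3. permutation invariant: if $a\in A$, then $(a_{\sigma(1)},\dots,a_{\sigma(n)})\in A$ for each permutation $\sigma$ of $N$.

**Preferences.** By permutation invariance, all coordinate projections of $A$ equal the same convex set $Y\subseteq E$. Agent $i$ has a continuous and concave utility function $U_i:Y\to\mathbb R$.

**Definitions.** Call $a\in A$ **envy-free** if $U_i(a_i)\ge U_i(a_j)$ for all $i,j\in N$. Call it **weakly Pareto efficient** if no $b\in A$ has $U_i(b_i)>U_i(a_i)$ for all $i\in N$.

**Theorem 3.1.** *Under these assumptions, some $a^*\in A$ is both envy-free and weakly Pareto efficient.*

*Remark 3.2.* When $E$ is metrizable and locally convex, this is Theorem 3.1 of Vakarova [2026], where nonemptiness of $A$ is implicit.

## 4. Outline of the Argument

Say that an allocation $a$ *withstands* a challenger $b$ if two tests are passed. First, some agent does not gain from moving to $b$. Second, the move does not raise total welfare when each agent is weighted by her envy at $a$.

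To see why both tests are needed, let two agents each receive one of two objects, and let $x$ be the probability that agent 1 gets the first object. If both prefer the first object, every $x$ passes the first test. Only $x=1/2$ passes the second against all challengers, since otherwise a swap helps the one envious agent. If agent 2 instead prefers the second object, every $x\ge 1/2$ is envy-free and passes the second test trivially. Now the first test selects $x=1$.

In general, an allocation that withstands every challenger is weakly Pareto efficient by the first test and envy-free by the second. Concavity implies that any mixture of allocations withstands at least one of its own components. This is exactly the hypothesis of the KKM lemma.

## 5. Ingredients of the Existence Proof

### 5.1 Envy-weighted welfare

For $a,b\in A$ and $\lambda\in\mathbb R^n_+$, define

$$
e_i(a)=\max_{j\in N}U_i(a_j)-U_i(a_i),
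\qquad
W(\lambda,b)=\sum_{i\in N}\lambda_iU_i(b_i).
$$

The envy vector $e(a)=(e_1(a),\dots,e_n(a))$ is nonnegative and continuous in $a$. It is zero exactly when $a$ is envy-free. Agent $i$ is **envious** at $a$ if $e_i(a)>0$.

**Lemma 5.1.** *If $a\in A$ is not envy-free, then $W(e(a),b)>W(e(a),a)$ for some $b\in A$.*

*Proof.* Fix an envious agent $h$. Let each envious agent $i$ point to an agent $f(i)$ who holds her favorite bundle among $a_1,\dots,a_n$. Let every other agent point to $f(i)=h$. Since $N$ is finite, $f$ has a cycle $C$. The cycle contains an envious agent, because anyone who is not envious points to $h$.

Set $b_i=a_{f(i)}$ for $i\in C$ and $b_i=a_i$ otherwise. This permutes the bundles, so $b\in A$. Each envious $i\in C$ gains exactly $e_i(a)$, and the other members of $C$ have weight zero. Hence

$$
W(e(a),b)-W(e(a),a)=\sum_{i\in C}e_i(a)^2>0. \qquad\square
$$

### 5.2 The KKM lemma

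Write $\Delta^{m-1}=\{t\in\mathbb R^m_+:\sum_k t_k=1\}$.

**Lemma 5.2** (Knaster et al. [1929])**.** *Let $K_1,\dots,K_m$ be closed subsets of $\Delta^{m-1}$. If every $t\in\Delta^{m-1}$ lies in some $K_k$ with $t_k>0$, then $K_1\cap\dots\cap K_m\neq\emptyset$.*

## 6. Existence of an Envy-Free and Weakly Efficient Allocation

*Proof of Theorem 3.1.* For $b\in A$, let $F(b)$ be the set of $a\in A$ that satisfy both

$$
\min_{i\in N}\,\bigl[U_i(b_i)-U_i(a_i)\bigr]\le 0 \tag{1}
$$

and

$$
W(e(a),b)\le W(e(a),a). \tag{2}
$$

An allocation that belongs to every $F(b)$ is weakly Pareto efficient by (1), and envy-free by (2) and Lemma 5.1. By continuity, each $F(b)$ is closed in the compact set $A$. It therefore suffices to show that any finitely many sets $F(b^1),\dots,F(b^m)$ have a common point.

Take $t\in\Delta^{m-1}$ and let $a=\sum_k t_kb^k\in A$. Put $\lambda=e(a)$ if $e(a)\ne0$, and $\lambda=(1,\dots,1)$ otherwise. Concavity gives $\sum_k t_kW(\lambda,b^k)\le W(\lambda,a)$, so some $k$ with $t_k>0$ satisfies

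$$
W(\lambda,b^k)\le W(\lambda,a). \tag{3}
$$

Since $\lambda$ is nonnegative and nonzero, (3) implies (1) for $b=b^k$. Condition (2) is the same as (3) if $e(a)\neq0$, and reads $0\le0$ otherwise. Thus $a\in F(b^k)$.

The sets $K_k=\{t\in\Delta^{m-1}:\sum_l t_lb^l\in F(b^k)\}$ are closed because $t\mapsto\sum_l t_lb^l$ is continuous. By the preceding paragraph they satisfy the hypothesis of Lemma 5.2, so they share a point $t$. The allocation $\sum_l t_lb^l$ then lies in $F(b^1)\cap\dots\cap F(b^m)$. $\square$

## 7. Conclusion

Once envy serves as the welfare weight, each assumption has one job. Permutation invariance makes the trade along a cycle feasible. Convexity and concavity give the KKM covering. Continuity makes the sets closed, and compactness passes from finitely many challengers to all of them. The argument concerns existence only. The approximation algorithm of Vakarova [2026] still relies on her search over Pareto weights.

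## References

Patrick Becker, Felix Brandt, and Satyanand Rammohan. Efficient and envy-free random assignment beyond expected utility. arXiv:2606.13730, 2026.

Ioannis Caragiannis, Kristoffer Arnsfelt Hansen, and Nidhi Rathi. On the complexity of Pareto-optimal and envy-free lotteries. In *Proceedings of AAMAS*, pages 244–252, 2024.

Richard Cole and Yixin Tao. On the existence of Pareto efficient and envy-free allocations. *Journal of Economic Theory*, 193:105207, 2021.

Dimitrios Diamantaras. On equity with public goods. *Social Choice and Welfare*, 9(2):141–157, 1992.

Federico Echenique, Antonio Miralles, and Jun Zhang. Fairness and efficiency for allocations with participation constraints. *Journal of Economic Theory*, 195:105274, 2021.

Federico Echenique, Albin Erlanson, and Anna Vakarova. Fairness and incentives in combinatorial assignment. arXiv:2611.31557, 2026.

Ky Fan. A generalization of Tychonoff's fixed point theorem. *Mathematische Annalen*, 142:305–310, 1961.

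Bronisław Knaster, Kazimierz Kuratowski, and Stefan Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137, 1929.

Lloyd Shapley and Herbert Scarf. On cores and indivisibility. *Journal of Mathematical Economics*, 1(1):23–37, 1974.

Hugo Sonnenschein. Demand theory without transitive preferences, with applications to the theory of competitive equilibrium. In *Preferences, Utility, and Demand*. Harcourt Brace Jovanovich, 1971.

Lars-Gunnar Svensson. On the existence of fair allocations. *Journal of Economics*, 43(3):301–308, 1983.

Anna Vakarova. The power of Sperner's lemma in fair division. Working paper, 2026. An earlier treatment of random allocations is arXiv:2605.28263.

Hal R. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 9:63–91, 1974.

## A. Appendix: The KKM lemma from Sperner's lemma

Sperner's lemma says that if each vertex $t$ of a triangulation of $\Delta^{m-1}$ receives a label $k$ with $t_k>0$, then some cell carries all $m$ labels. The following derivation is classical.

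*Proof of Lemma 5.2.* For each integer $r\ge1$, take a triangulation whose cells have diameter below $1/r$. Label each vertex $t$ by some $k$ with $t_k>0$ and $t\in K_k$. Sperner's lemma gives a cell with vertices $t^{r,1}\in K_1,\dots,t^{r,m}\in K_m$. Along a subsequence, $t^{r,1}$ converges to some $t^*$. Since the diameters tend to zero, every $t^{r,k}$ converges to $t^*$ along the same subsequence. Each $K_k$ is closed and therefore contains $t^*$. $\square$
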